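# Certifying Non-Convex Empirical Risk: Exact Limits in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a model gives an upper bound on its optimal empirical risk. We ask which lower bounds can be certified in polynomial time. We consider models that see the input through a fixed number of linear projections, such as neural networks of fixed width, on Gaussian data with sample size proportional to the dimension. For a general non-convex loss and an arbitrary multi-index teacher, we determine the best certifiable bound. It is the value of a dimension-free variational problem, a replica-symmetric formula in which part of the Gaussian field is constrained only through its first two moments. We give a polynomial-time certificate that attains this value. We then show that any improvement would detect an index model of generative exponent at least three from a linear number of samples, a task at which we prove that all polynomials of sublinear degree fail. For example, with $n=\delta d$ and $\delta\ge3\pi$, the best certifiable bound on the Rademacher complexity of a ReLU neuron is $(1+\sqrt{2/\delta})/4$, although the true value is at most $1/\sqrt\delta$.

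## 1 Introduction

Lower bounds on the empirical risk are needed to show that training has reached a near-global optimum, or that a model class cannot fit a dataset. With random labels, they bound the Rademacher complexity. For convex problems, duality supplies such bounds. For non-convex problems, much less is known about which true bounds can be proved efficiently.

Given data $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$, we study

$$\mathrm{OPT}(X,y)=\min_{V\in\mathbb R^{d\times k},\ V^\top V=I_k}\ \frac1n\sum_{i=1}^n\ell(y_i,V^\top x_i),\tag{1}$$

where $k$ is fixed and $n/d\to\delta$. Perceptrons, phase retrieval and projection pursuit have this form, and fixed-width networks reduce to it. A *certificate* is an algorithm whose output is at most $\mathrm{OPT}$ on every dataset. How large can the output of a polynomial-time certificate be on typical Gaussian data?

For a Gaussian quadratic form on the hypercube, the eigenvalue bound is conditionally optimal [BKW20]. For (1), it is known that certificates can be loose, because a non-Gaussian direction can be hidden among Gaussian ones [DKS17, GJJ+20, DKPP24]. To our knowledge, the exact certifiable value was open even for one ReLU neuron.

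**Main contributions.** We answer the question for all $k$ and $\delta$, all multi-index teachers, and all losses satisfying a standard growth condition.

1. We define a value $\mathsf R_c$ by a dimension-free variational problem. For every $\eta>0$, we construct a polynomial-time certificate whose output exceeds $\mathsf R_c-\eta$ with high probability. This result is unconditional.
2. We reduce the detection of a hidden index with two matching moments, from linearly many samples, to certifying $\mathsf R_c+\eta$. If that detection problem is hard, our certificate is optimal. For $k=1$, the assumption is a weak form of the generative exponent conjecture [DPLB24]. For every $k$, we prove it for polynomial tests of sublinear degree.

## 2 Related work

**High-dimensional empirical risk.** For $k=1$, Gordon's inequality gives the replica-symmetric lower bound on $\mathrm{OPT}$, which is tight for convex problems [Gor88, TOH15, MZ22]. That bound holds with high probability, but it provides no proof for a given dataset. For non-convex losses, [MZZ21] study the negative perceptron, and [MZ26] study the training error that a class of iterative algorithms can reach in (1). Such algorithms give upper bounds on $\mathrm{OPT}$.

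**Relaxations and refutation.** Bach [Bac17] proposes semidefinite relaxations for maximizing the correlation of a ReLU neuron with given labels, and reports that they miss the scaling needed for generalization bounds. Corollary 5 gives the best value that any efficient relaxation can reach for random labels when $\delta\ge3\pi$. Approximation guarantees for relaxations of wide ReLU networks appear in [KP24], and [KL18] relate refutation to learning. For constraint satisfaction, the basic semidefinite program is optimal under the unique games conjecture [Rag08], and [BKS13] conjecture an average-case analogue.

**Quiet planting.** The closest work is [BKW20], extended to graphs in [BBK+21]. It plants a solution near the edge of the spectrum, an idea that we also use. There the objective is quadratic and the optimal certificate is a single eigenvalue. Here the objective is general, and the planting must be combined with a part of the solution that can be found efficiently. Lower bounds for non-Gaussian component analysis [DKS17, GJJ+20, DKPP24] correspond to keeping only the term $\xi$ in formula (3) below.

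## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a random vector, $\|u\|_2=(\mathbb E|u|^2)^{1/2}$. We write $\operatorname{avg}_i=\frac1n\sum_i$. A random vector is *isotropic* if it has mean zero and identity covariance. A *step function* is constant on the cells of a finite partition into boxes. "W.h.p." means with probability tending to one.

Algorithms use exact real arithmetic, eigendecompositions and Gaussian sampling. They may contain finite tables that depend on the fixed parameters but not on $d$.

**Data and loss.** We assume the following throughout.

- **(A1)** The rows $x_i$ of $X$ are i.i.d. $N(0,I_d)$, $n=\lfloor\delta d\rfloor$, and $k$ and $\delta>0$ are fixed.
- **(A2)** $y_i=\varphi(s_i,\varepsilon_i)\in\mathcal Y\subseteq\mathbb R$, where $s_i=W_*^\top x_i$, the matrix $W_*\in\mathbb R^{d\times p}$ has orthonormal columns, and the $\varepsilon_i$ are i.i.d. and independent of $X$. The law of $(s,y)$ is fixed and $\mathbb Ey^2<\infty$. Both $W_*$ and samples of $(s,y)$ can be generated in polynomial time.
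- **(A3)** For $u,u'\in\mathcal Y\times\mathbb R^k$,
$$|\ell(u)-\ell(u')|\le L(1+|u|+|u'|)|u-u'|,\qquad -L(1+|u|)\le\ell(u)\le L(1+|u|^2).$$

The case $p=0$ gives labels independent of $X$.

**Definition 1 (Certificate).** A certificate is a randomized algorithm $\mathcal A$ with $\mathcal A(X,y)\le\mathrm{OPT}(X,y)$ for every input and every random seed.

**The hardness assumption.** Consider a channel $P(c\mid\omega)$ from $\mathbb R^k$ to a finite set that is Lipschitz in $\omega$ and bounded below by a positive constant. Call it *quiet* if, for $\omega\sim N(0,I_k)$,

$$\mathbb E[\omega\mid c]=0,\qquad\mathbb E[\omega\omega^\top\mid c]=I_k.\tag{2}$$

In the *planted* model, $w$ is uniform on the unit sphere of $\mathbb R^m$. Each sample consists of a standard Gaussian matrix $B_i\in\mathbb R^{k\times m}$ and a label $c_i\sim P(\cdot\mid B_iw)$. In the *null* model, $B_i$ and $c_i$ have the same marginals but are independent.

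- **(H$_k$)** For every quiet channel and every polynomial-time test using $O(m)$ samples, the acceptance probabilities in the two models differ by $o(1)$.

For $k=1$, these are noisy single-index models of generative exponent at least three, which are conjectured to require order $m^{3/2}$ samples or more [DPLB24]. For $k>1$, the same hidden direction is applied to $k$ independent Gaussian vectors.

## 4 Main results

**Definition 2 (Admissible vector).** A random vector $z\in\mathbb R^k$, defined jointly with $(s,y)$, is admissible if

$$z=\Omega^\top s+g+\xi+a,\tag{3}$$

where, for deterministic $\Omega\in\mathbb R^{p\times k}$ and $Q,\Gamma\succeq0$ with $\Omega^\top\Omega+Q+\Gamma=I_k$:

1. $g\sim N(0,Q)$ is independent of $(s,y)$;
2. $\mathbb E[\xi\mid s,y,g]=0$ and $\mathbb E[\xi\xi^\top\mid s,y,g]=\Gamma$;
3. $\delta\,\mathbb E[\bar a\bar a^\top]\preceq Q$ and $\delta\,\mathbb E[aa^\top]\preceq Q+\Gamma$, where $\bar a=\mathbb E[a\mid s,y,g]$.

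We set

$$\mathsf R_c=\inf\{\mathbb E\,\ell(y,z):z\text{ admissible}\}.\tag{4}$$

In (3), $\Omega$ is the overlap with the teacher, $g$ is a Gaussian field, and $a$ is the displacement caused by overfitting. The term $\xi$ is a field of which only the first two moments can be checked. For $k=1$, imposing $\Gamma=0$ gives Gordon's bound.

**Theorem 1.** For every $\eta>0$, there is a polynomial-time certificate $\mathcal A$ with $\mathcal A(X,y)\ge\mathsf R_c-\eta$ w.h.p.

In particular, $\mathrm{OPT}\ge\mathsf R_c-o(1)$ for every $k$. The accuracy $\eta$ affects the constant in the running time, but not its exponent. The next result shows that the value cannot be improved.

**Theorem 2.** Assume (H$_k$). For every $\eta>0$ and every polynomial-time certificate $\mathcal A$,
$$\mathbb P\big(\mathcal A(X,y)\ge\mathsf R_c+\eta\big)\to0.$$

The proof is a reduction, so it applies to all polynomial-time certificates, including those that know $W_*$. It yields a sharp constant from an assumption that involves no sharp constant. We support the assumption by a low-degree bound.

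**Proposition 3.** Fix a quiet channel. Suppose that there are $n'$ samples, $D\le n'$ and $n'^2D=o(m^3)$. Let $f$ be a polynomial of degree at most $D$ in the entries of the $B_i$, with coefficients depending arbitrarily on the labels. Then
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

For $n'=\Theta(m)$, this covers every degree $D=o(m)$. The two theorems also extend to models with further parameters.

**Corollary 4.** Let $\vartheta$ range over a compact subset of a fixed Euclidean space. Suppose that each $\ell_\vartheta$ satisfies (A3) and that $|\ell_\vartheta(u)-\ell_{\vartheta'}(u)|\le L(1+|u|^2)|\vartheta-\vartheta'|$. Then Theorems 1 and 2 hold for minimization over $(V,\vartheta)$, with value $\inf_\vartheta\mathsf R_c(\ell_\vartheta)$.

Any first-layer matrix factors as $VB$, with $V$ orthonormal and $B\in\mathbb R^{k\times k}$. Placing $B$ and the later layers in $\vartheta$ covers feed-forward networks of fixed size with Lipschitz activations, bounded weights and weight decay. The loss can be the square loss or, for binary labels, the logistic or hinge loss.

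**Examples.** The formula can be evaluated explicitly in several cases.

**Corollary 5.** Let $k=1$, $p=0$ and $G\sim N(0,1)$.

1. *ReLU neuron.* If $y$ is a uniform sign, $\ell=-yz_+$ and $\delta\ge3\pi$, then $-\mathsf R_c=\frac14\big(1+\sqrt{2/\delta}\big)$.
2. *Perceptron.* If $y$ is a uniform sign and $\ell=(\kappa-yz)_+^2$, then
$$\mathsf R_c=\min_{0\le Q\le1}\Big(\|(\kappa-\sqrt Q\,G)_+\|_2-\sqrt{Q/\delta}\Big)_+^2.$$
3. *Amplitude loss.* If $y\ge0$ and $\ell=(y-|z|)^2$, then $\mathsf R_c=\big(\|y-1\|_2-\delta^{-1/2}\big)_+^2$.

In the first example, $-\mathrm{OPT}$ has expectation at most $\sqrt{d/n}$ by the contraction inequality. Under (H$_1$), the certifiable bound stays above $1/4$ however large $\delta$ is.

In the second example, for $\kappa>0$, positive risk can be certified exactly above Gardner's capacity $1/\mathbb E(\kappa-G)_+^2$ [Gar88]. For $\kappa\le0$, no positive constant can be certified at any $\delta$, although $\mathrm{OPT}$ is bounded away from zero for large $\delta$.

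## 5 Proof techniques

**Gaussian fields and drifts.** As in the analysis of spectral estimators [LL20, KZM25], split the design as

$$X=SW_*^\top+GW_\perp^\top.\tag{5}$$

Here $W_\perp$ completes $W_*$ to an orthogonal matrix, $d'=d-p$, and $G\in\mathbb R^{n\times d'}$ is standard Gaussian and independent of $(S,y)$. Both theorems use the relation

$$GU\approx H+R,\qquad U^\top U=I,\qquad H\text{ standard Gaussian},\qquad\|R\|\le(1+o(1))\sqrt d.\tag{6}$$

Lemma A.1 shows that the directions found with few matrix-vector products satisfy (6). Lemma A.2 is a converse. Suppose that $\|R\|<\sqrt{d'}$ and each column of $R$ depends only on earlier columns of $H$. Then one can efficiently build an exactly Gaussian $G$ that satisfies (6). The two lemmas use Gaussian conditioning [Bol14], bidiagonalization [DE02] and lazy sampling of a random matrix [Lu21].

**Sketch of the proof of Theorem 1.** We bound each sample's loss from below by a quadratic function of $V^\top x_i$. The sum of these quadratics is bounded through the least eigenvalue of a weighted covariance matrix. Matrix multiplicative weights [AK16] optimizes the quadratics with polylogarithmically many products. It also returns a distribution over $V$ whose first two moments show that no better choice exists.

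That distribution may have a few directions of large variance. We enumerate over them and repeat, in the spirit of subspace enumeration and global correlation rounding [ABS15, BRS11]. After boundedly many rounds, a mixture of the solutions has small variance in every direction. By (6), its mean then produces $g+\bar a$, and its fluctuations produce $\xi+a-\bar a$. The full proof is in Appendix B.

**Sketch of the proof of Theorem 2.** Take a nearly optimal admissible $z$. We reveal $g$ in increments and use the martingale increments of $a$ as drifts, as in incremental message passing [Mon19, MZ26]. If this process stalls, the unrevealed part of $g$ is moved into $\xi$.

The remainder can be written, up to scaling, as $(I+F)\omega$, where $\omega$ is conditionally isotropic and $\delta\,\mathbb EFF^\top\preceq I$. We split each sample $B_i$ of the detection problem into $J$ Gaussian layers, and use $F$ times each layer as the drift of the next. Summing the layers embeds approximately $(I+F)B_i$ in $G$. In the null model, $G$ is exactly Gaussian. In the planted model, the hidden vector $w$ yields weights of risk close to $\mathsf R_c$. The full proof is in Appendix C.

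## 6 Concluding remarks

Under (H$_k$), formula (4) is the exact limit of efficient certification for (1). For $k>1$, this assumption extends the usual single-index conjecture, and we do not know a reduction between the two. The constant in our running time grows very quickly as $\eta\to0$, so a practical certificate of the same quality remains to be found. It would also be interesting to locate the limit when $n$ is a higher power of $d$, where more moments can be checked.

## Appendix A. Gaussian fields and drifts

In the appendices, $\eta$ is small and $C$ denotes constants depending only on $k,p,\delta,L$ and $\mathbb Ey^2$. We use three standard facts.

- **(F1)** By (A3) and Cauchy–Schwarz, $|\mathbb E\ell(u)-\mathbb E\ell(u')|\le L(1+\|u\|_2+\|u'\|_2)\|u-u'\|_2$. Every admissible $z$ has $\|z\|_2\le C$.
- **(F2)** A vector with mean $\mu$ and covariance $\Sigma$ equals $\mu+\Sigma^{1/2}\omega$ for an isotropic $\omega$. To construct $\omega$, whiten on the range of $\Sigma$ and add independent Gaussian noise on its kernel. The same holds conditionally.
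- **(F3)** For $\Sigma,\Sigma'\succeq0$, the Powers–Størmer inequality gives $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1$.

**Lemma A.1.** Let $G\in\mathbb R^{n\times d'}$ be standard Gaussian and independent of side information $\mathcal S$. Suppose that a procedure that knows $\mathcal S$ makes $N=(\log d)^{O(1)}$ adaptive queries of the form $Gv$ or $G^\top q$. Then, on an enlarged probability space, there are:

- a matrix $U\in\mathbb R^{d'\times N}$ with orthonormal columns whose span contains every queried $v$;
- a standard Gaussian $H\in\mathbb R^{n\times N}$ independent of $\mathcal S$,

such that $\|GU-H\|\le(1+o(1))\sqrt d$ w.h.p.

*Proof.* At step $j$, we define $u_j\in\mathbb R^{d'}$ and $q_j\in\mathbb R^n$ and reveal $Gu_j$ and $G^\top q_j$. After subtracting known components, we may assume that the queried vector is a unit vector orthogonal to the earlier vectors on its side. A redundant query is replaced by any new one.

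For a query $Gv$, set $u_j=v$, $q_j=0$ and $\chi_j=0$. For a query $G^\top q$, set $q_j=q$, and write the component of $G^\top q$ orthogonal to $u_1,\dots,u_{j-1}$ as $\chi_ju_j$, with $|u_j|=1$ and $\chi_j\ge0$.

By induction and rotational invariance, the block of $G$ between the orthogonal complements of the two families is standard Gaussian given what has been revealed. Thus a nonzero $\chi_j$ has the chi distribution with $d'-j+1$ degrees of freedom.

Let $\Pi_j$ project onto the span of $q_1,\dots,q_j$. For $i<j$, the vector $G^\top q_i$ lies in the span of $u_1,\dots,u_i$. Hence
$$Gu_j=\chi_jq_j+(I-\Pi_j)Gu_j.$$
The last term is conditionally standard Gaussian on the range of $I-\Pi_j$. Define $h_j$ by adding to it an independent standard Gaussian $e_j$ on the range of $\Pi_j$. Then $H=[h_1,\dots,h_N]$ is standard Gaussian and independent of $\mathcal S$. Finally,
$$\|GU-H\|\le\max_j\chi_j+\Big(\sum_j|e_j|^2\Big)^{1/2},\qquad\sum_j\mathbb E|e_j|^2\le N^2.\qquad\blacksquare$$

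**Lemma A.2.** Let $\log d\ll N\le d'$. There is a polynomial-time randomized map from $H,R\in\mathbb R^{n\times N}$ to $G\in\mathbb R^{n\times d'}$ and $U\in\mathbb R^{d'\times N}$, with $U^\top U=I$, that has the following property. Suppose that $H$ is standard Gaussian and independent of $\mathcal S$, and that column $j$ of $R$ is a function of $\mathcal S$ and the first $j-1$ columns of $H$. Then $G$ is standard Gaussian and independent of $\mathcal S$, and
$$\mathbb P\big(\|R\|<\sqrt{d'}\ \text{ and }\ \|GU-H-R\|>5\sqrt N\big)\to0.$$

*Proof. Construction.* If the first $j$ columns of $R$ have norm at least $\sqrt{d'}$ for some $j$, take the least such $j$ and set columns $j,j+1,\dots$ to zero. This preserves the hypothesis, so we may assume $\|R\|<\sqrt{d'}$.

Let $K$ be the upper triangular Cholesky factor with $K^\top K=I-R^\top R/d'$. Stacking $R/\sqrt{d'}$ on $K$ gives orthonormal columns $q_1,\dots,q_N\in\mathbb R^{n+N}$. Extend the columns of $H$ by independent Gaussians to $h_j\in\mathbb R^{n+N}$. Each $q_j$ is a function of $\mathcal S,h_1,\dots,h_{j-1}$.

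Let $\Pi_j$ project onto the span of $q_1,\dots,q_j$. Independently, draw chi variables $\chi_j$ with $d'-j+1$ degrees of freedom, a standard Gaussian $G'\in\mathbb R^{(n+N)\times(d'-N)}$, and a Haar orthogonal matrix $O$. Set

$$\widetilde G=\big[\chi_1q_1+(I-\Pi_1)h_1,\ \dots,\ \chi_Nq_N+(I-\Pi_N)h_N,\ (I-\Pi_N)G'\big]\,O.\tag{7}$$

Output the first $n$ rows of $\widetilde G$ as $G$, and the first $N$ columns of $O^\top$ as $U$.

*Distribution.* We show by induction on $N$, in all dimensions, that (7) is standard Gaussian given $\mathcal S$. The case $N=0$ is clear.

Write $O=\operatorname{diag}(1,O')O''$ with independent Haar factors. Add $\chi_1$, $h_1$ and all $\langle q_1,h_j\rangle$ to the side information, and apply the induction hypothesis in $q_1^\perp$. It shows that (7) has the conditional law of
$$[\chi_1q_1+(I-\Pi_1)h_1,\ (I-\Pi_1)G'']\,O'',$$
with $G''$ an independent standard Gaussian matrix. The component along $q_1$ is $\chi_1$ times a uniform unit vector, so it is standard Gaussian. The orthogonal component $(I-\Pi_1)[h_1,G'']O''$ is standard Gaussian on $q_1^\perp$ and independent of $(\chi_1,O'')$. This completes the induction.

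*Error.* Let $E$ be upper triangular with $E_{ij}=\langle q_i,h_j\rangle$ for $i\le j$. Then
$$GU-H-R=\frac R{\sqrt{d'}}\Big(\operatorname{diag}(\chi_j-\sqrt{d'})-E\Big).$$
Since $h_j$ is independent of $(\mathcal S,h_1,\dots,h_{j-1})$, the upper triangular entries of $E$ are i.i.d. standard Gaussian. By Jensen's inequality, $\mathbb E\|E\|$ is at most the expected norm of a full Gaussian matrix, which is at most $2\sqrt N$. Gaussian concentration gives $\|E\|\le3\sqrt N$ w.h.p. Also, w.h.p.,
$$\max_j|\chi_j-\sqrt{d'}|\le N/\sqrt{d'}+O(\sqrt{\log d})\le2\sqrt N.\qquad\blacksquare$$

## Appendix B. Proofs for the certificate

### B.1 Auxiliary results

The procedures below can be run on any input. Their guarantees assume $\|X\|\le C_0\sqrt n$, where $C_0=2+\delta^{-1/2}$, which holds w.h.p. Fix a step function $y\mapsto\bar y\in\mathcal Y$ with $\|y-\bar y\|_2\le\eta$.

Let $\mathcal M$ be the set of positive semidefinite $(k+1)\times(k+1)$ matrices with top-left entry 1. For $M\in\mathcal M$, define
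$$\hat\ell(y,M)=\inf\big\{\mathbb E\,\ell(y,\zeta):\ \mathbb E(1,\zeta)(1,\zeta)^\top=M\big\}.$$

**Lemma B.1.** There is a constant $K_\eta$ with the following property. For each $\rho>0$ and each value of $\bar y$, there is a finite set $\mathcal T_{\bar y}$ of symmetric matrices such that $f(\bar y,M)=\max_{\Theta\in\mathcal T_{\bar y}}\langle\Theta,M\rangle$ satisfies:

1. $f(\bar y,(1,z)(1,z)^\top)\le\ell(\bar y,z)$ for all $z$;
2. $f(\bar y,M)\ge\hat\ell(\bar y,M)-\eta$ for $M\in\mathcal M$ with $\operatorname{tr}M\le\rho$;
3. $f(\bar y,M)\ge-K_\eta-\eta\operatorname{tr}M$ for all $M\in\mathcal M$.

*Proof.* Mixing distributions shows that $\hat\ell(\bar y,\cdot)$ is convex. By (F1) and (F2), it is locally Lipschitz in the mean and the square root of the covariance, so it is continuous on the closed convex set $\mathcal M$. It is therefore the supremum of its affine minorants. Each can be written as $\langle\Theta,M\rangle$ and satisfies (1). By compactness, finitely many of them give (2).

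For (3), add the quadratic $-K_\eta-\eta|z|^2$, where $K_\eta=L(1+\max|\bar y|)+L^2/(4\eta)$. It lies below $\ell$ by (A3). ∎

For a law $\pi$ on $\mathbb R^{d\times k}$, let $M_i(\pi)=\mathbb E_\pi(1,V^\top x_i)(1,V^\top x_i)^\top$ and
$$\mathcal F(\pi)=\operatorname{avg}_if(\bar y_i,M_i(\pi))+B_1\|\mathbb E_\pi V^\top V-I\|_F.$$
The constants $\rho$ and $B_1$ are chosen in Section B.2. The functional $\mathcal F$ is convex in $\pi$. We write $\mathcal F(V)$ for its value at a point mass.

Call a computed law $\pi$ *accessible* if it is obtained from $X$ through $(\log d)^{O(1)}$ products with $X$ or $X^\top$, and the columns of $V\sim\pi$ lie in the span of the vectors to which $X$ was applied.

**Lemma B.2.** Let $\mathcal E\subset\mathbb R^d$ be a subspace of bounded dimension, and let $V_0\in\mathcal E^k$ satisfy $\|V_0\|_F^2\le k$. A polynomial-time procedure returns a number $\lambda$ and an accessible law $\pi$ of $V=V_0+Y$, with $Y\in(\mathcal E^\perp)^k$ and $\mathbb E\|Y\|_F^2\le2(k+1)$, such that:

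1. always, $\lambda\le\mathcal F(V)$ for all $V\in V_0+(\mathcal E^\perp)^k$ with $\|V\|_F^2=k$;
2. w.h.p., uniformly over the inputs, $\mathcal F(\pi)\le\lambda+3\eta$.

*Proof. The convex program.* For $v=(t,Y)\in\mathbb R\oplus(\mathcal E^\perp)^k$, put $V=tV_0+Y$. Define linear maps on symmetric operators $Z$ by
$$M_i(vv^\top)=(t,V^\top x_i)(t,V^\top x_i)^\top,\qquad K(vv^\top)=V^\top V,\qquad(vv^\top)_{00}=t^2.$$
Let $\tau=1+k-\|V_0\|_F^2$ and $\mathcal Z=\{Z\succeq0:\operatorname{tr}Z=\tau\}$. Set
$$\Phi_0(Z)=\operatorname{avg}_if(\bar y_i,M_i(Z))+B_1\|K(Z)-I\|_F,\qquad\Phi(Z)=\Phi_0(Z)+B_2|Z_{00}-1|.$$
For some $L_0$ independent of $d$ and $B_2$, the function $\Phi_0$ is $L_0$-Lipschitz in trace norm and satisfies $|\Phi_0|\le L_0$ on $\mathcal Z$.

On $\mathcal Z$, the function $\Phi$ is the maximum of the linear forms
$$\langle P,Z\rangle=\operatorname{avg}_i\langle\Theta_i,M_i(Z)\rangle+\Big\langle\Lambda,K(Z)-\frac{\operatorname{tr}Z}\tau I\Big\rangle+\lambda'\Big(Z_{00}-\frac{\operatorname{tr}Z}\tau\Big),$$
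over $\Theta_i\in\mathcal T_{\bar y_i}$, $\|\Lambda\|_F\le B_1$ and $|\lambda'|\le B_2$. These operators satisfy $\|P\|\le L_1$ for a constant $L_1\ge1$. Applying a sum of them to a vector takes $O(1)$ products with $X$ and $X^\top$.

*Multiplicative weights.* We use the regret bound of [AK16]. For any sequence with $\|P_t\|\le L_1$ and any $0<\gamma\le1/L_1$, the operators $Z_t\in\mathcal Z$ proportional to $\exp(-\gamma\sum_{u<t}P_u)$ satisfy

$$\frac1T\sum_{t\le T}\langle P_t,Z_t\rangle\le\lambda+\tau\gamma L_1^2+\frac{\tau\log(dk+1)}{\gamma T},\qquad\lambda:=\tau\,\lambda_{\min}\Big(\frac1T\sum_{t\le T}P_t\Big).\tag{8}$$

Choose a constant $\gamma$ and $T=O(\log d)$ so that the two error terms sum to at most $\eta$.

In round $t$, let $E_t$ be the Taylor polynomial of degree $\lceil\log^2d\rceil$ of $\exp(-\frac\gamma2\sum_{u<t}P_u)$. The exponent has norm $O(\log d)$, so $\|\tau E_t^2/\operatorname{tr}E_t^2-Z_t\|_1=o(1)$. Apply $E_t$ to $\lceil\log^2d\rceil$ fresh Gaussian vectors. Let $\hat Z_t\in\mathcal Z$ be proportional to the sum of the outer products of the results. Choose $P_t$ with $\langle P_t,\hat Z_t\rangle=\Phi(\hat Z_t)$. All rounds together use $O(\log^5d)$ products.

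Return the number $\lambda$ in (8), computed exactly. It satisfies $\lambda\le\min_{\mathcal Z}\Phi$. Taking $v=(1,Y)$ proves (1), and also gives $\lambda\le L_0$.

*Sampling error.* Define the seminorm
$$\mathcal N(Z)=\operatorname{avg}_i\|M_i(Z)\|_F+\|K(Z)\|_F+|Z_{00}|+|\operatorname{tr}Z|.$$
We have $\mathcal N(Z)\le C\|Z\|_1$, and $|\langle P,Z\rangle|=O(\mathcal N(Z))$ uniformly in $P$.

A positive semidefinite quadratic form in a centered Gaussian vector has variance at most twice its squared mean. By polarization, each entry of $M_i(vv^\top)$ is a difference of two such forms, each at most $\operatorname{tr}M_i(vv^\top)$. The same holds for $K$. Hence the empirical second moment of the sampled vectors, divided by $\operatorname{tr}E_t^2$, is within $O(1/\log d)$ of its mean in expected $\mathcal N$-distance. Normalizing it to trace one moves it in trace norm by the deviation of its trace. Thus $\mathbb E\,\mathcal N(\hat Z_t-Z_t)=o(1)$ uniformly in $t$.

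By Markov's inequality, convexity and (8), the average $Z$ of the $\hat Z_t$ satisfies $\Phi(Z)\le\lambda+2\eta$ w.h.p.

*The law $\pi$.* On this event, $|Z_{00}-1|\le(2L_0+2\eta)/B_2$. For large $B_2$, this gives $Z_{00}\ge1/2$ and $\Phi_0(Z/Z_{00})\le\lambda+3\eta$. Let $Y$ be Gaussian with $\mathbb E(1,Y)(1,Y)^\top=Z/Z_{00}$. If $Z_{00}<1/2$, take $Y=0$ instead. The computation of $\pi$ does not use $\lambda$. After applying $X$ to the columns of $V_0$ and of all sampled vectors, $\pi$ is accessible. ∎

**Lemma B.3.** Let $\theta=\eta^4$. A polynomial-time procedure returns a number $c$ and an accessible law $\pi$ such that always $c\le\min_{V^\top V=I}\mathcal F(V)$ and, w.h.p.,
$$\mathcal F(\pi)\le c+4\eta,\qquad\mathbb E_\pi\|V\|_F^2\le C,\qquad\sup_{\|W\|_F=1}\operatorname{Var}_\pi\langle V,W\rangle\le C\theta.$$

*Proof.* Start from $\mathcal E_1=\{0\}$ and run $J$ rounds, with the constant $J$ chosen below. In round $j$:

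1. Run Lemma B.2 at every point of an $\epsilon$-net of $\{V_0\in\mathcal E_j^k:\|V_0\|_F^2\le k\}$.
2. Let $c_j$ be the least returned $\lambda$, minus $\eta$. Let $\pi_j$, the law of $V_j+Y_j$, be the returned law with least $\mathcal F$.
3. Obtain $\mathcal E_{j+1}$ by adding the eigenvectors of $\mathbb EY_jY_j^\top$ with eigenvalue above $\theta$.

Each round adds at most $2(k+1)/\theta$ dimensions, so the number of calls is bounded. Set $c=\max_jc_j$. W.h.p., $\mathcal F(\pi_j)\le c+4\eta$ for all $j$.

For validity, take an orthonormal $V$. Round its projection on $\mathcal E_j^k$ to the net, and adjust the length of its orthogonal component so that the squared norm remains $k$. This moves $V$ by $O(\sqrt\epsilon)$. On bounded sets, $\mathcal F(V)$ is Lipschitz with a constant independent of $d$. Hence $c_j\le\mathcal F(V)$ for a small constant $\epsilon$.

Color each pair $\{j,j'\}$ by $\lfloor\langle V_j,V_{j'}\rangle/\theta\rfloor$. By Ramsey's theorem, for large $J$ there is a monochromatic set $\mathcal J$ of size $\lceil1/\theta\rceil$. Let $\pi$ be the uniform mixture of the $\pi_j$ with $j\in\mathcal J$. It is accessible, and the first two bounds follow by convexity.

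For the variance, split $Y_j=Y_j'+Y_j''$, where $Y_j'$ is the projection on the directions added in round $j$. Fix $\|W\|_F=1$ and let $j$ be uniform in $\mathcal J$.

- The Gram matrix of the $V_j$ is a constant matrix plus a matrix of norm at most $\theta|\mathcal J|+C$. Centering removes the constant matrix, so $\operatorname{Var}\langle V_j,W\rangle\le C\theta$.
- The $Y_j'$ lie in mutually orthogonal subspaces, so $\mathbb E\langle Y_j',W\rangle^2\le C/|\mathcal J|$.
- Since $\mathbb EY_j''Y_j''^\top\preceq\theta I$, we have $\mathbb E\langle Y_j'',W\rangle^2\le k\theta$.

The three estimates give the last bound. ∎

### B.2 Proof of Theorem 1

If $\|X\|>C_0\sqrt n$, output $-\infty$. Otherwise, apply (F1) to the empirical distribution. It gives a computable bound $e$, uniform over orthonormal $V$, on the change in risk when each $y_i$ is replaced by $\bar y_i$. Output $c-e$. This is a certificate by Lemmas B.1(1) and B.3, and $e\le C\eta$ w.h.p.

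It remains to show that $\mathsf R_c\le\mathcal F(\pi)+C\eta$ w.h.p. We may assume $\mathcal F(\pi)<\mathsf R_c$. Write $M_i=M_i(\pi)$, so that $\operatorname{avg}_i\operatorname{tr}M_i\le C$. By Lemma B.1(3), choosing $B_1\ge(|\mathsf R_c|+K_\eta+C)/\eta$ ensures

$$\|\mathbb E_\pi V^\top V-I\|_F\le\eta.\tag{9}$$

*Step 1: decomposing the projections.* By (5), products with $X$ and $X^\top$ are queries to $G$, with side information $(S,y,W_*)$ and the random seed. Apply Lemma A.1, and let $h_i,r_i\in\mathbb R^N$ be the rows of $H$ and $R=GU-H$.

Under $\pi$, we can write $V=W_*\Omega+W_\perp UA$ with random $\Omega$ and $A$. Denote their means by bars and their centered parts by tildes. Then
$$V^\top x_i=\bar\Omega^\top s_i+g_i+\bar a_i+\tilde\Omega^\top s_i+\xi_i+b_i,$$
where
$$g_i=\bar A^\top h_i,\qquad\bar a_i=\bar A^\top r_i,\qquad\xi_i=\tilde A^\top h_i,\qquad b_i=\tilde A^\top r_i.$$
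Set $Q=\bar A^\top\bar A$, $\Gamma=\mathbb E_\pi\tilde A^\top\tilde A$ and $\Gamma_i=\mathbb E_\pi\xi_i\xi_i^\top$. The following hold w.h.p.

(a) $\mathbb E_\pi\|\tilde\Omega\|_F^2\le C\theta$ and $\operatorname{avg}_i\mathbb E_\pi|\tilde\Omega^\top s_i|^2\le C\theta$.

(b) $\delta\operatorname{avg}_i\bar a_i\bar a_i^\top\preceq(1+o(1))Q$ and $\delta\operatorname{avg}_i\mathbb E_\pi b_ib_i^\top\preceq(1+o(1))\Gamma$.

(c) $\operatorname{avg}_i\|\Gamma_i-\Gamma\|_F^2\le C\theta$ and $\operatorname{avg}_i|g_i|^4\le C$.

(d) The empirical law of $(s_i,y_i,g_i)$ is within $o(1)$ of $\operatorname{Law}(s,y)\otimes N(0,Q)$ in 2-Wasserstein distance.

Claim (a) follows from the variance bound in Lemma B.3, since $\Omega$ has $pk$ entries. Claim (b) follows from $\|R\|^2\le(1+o(1))d$.

For (c), each entry of $\Gamma_i-\Gamma$ equals $h_i^\top Kh_i-\operatorname{tr}K$, where $K$ is a block of the covariance of $A$. That covariance has operator norm at most $C\theta$ and trace at most $C$, so $\|K\|_F^2\le C\theta$. For fixed $K$, the Gaussian second moment of the entry is at most $2\|K\|_F^2$. By Chebyshev's inequality and a union bound, all empirical moments of the $h_i$ of degree at most four are within $n^{-1/3}$ of their means. The resulting error is $O(N^4n^{-1/3})=o(1)$, uniformly in $K$. The same argument bounds $\operatorname{avg}_i|g_i|^4$.

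For (d), fix a bounded Lipschitz test function. Apply Hoeffding's inequality on a net of $\{\|\bar A\|_F\le C\}$ of size $e^{O(N)}$, and use $\|H\|\le2\sqrt n$. This gives convergence uniformly in $\bar A$. The squares are uniformly integrable by (c) and the law of large numbers, which proves (d).

*Step 2: choosing local distributions.* Fix the data and $\pi$. Call $i$ *light* if $\operatorname{tr}M_i\le\rho$, and *heavy* otherwise. At most a fraction $C/\rho$ of the indices is heavy.

For light $i$, choose $\zeta_i$ with moment matrix $M_i$ and $\mathbb E\ell(\bar y_i,\zeta_i)\le\hat\ell(\bar y_i,M_i)+\eta$. Linearly regress the triple $(\tilde\Omega^\top s_i,\xi_i,b_i)$ on the sum of its three components. Replace that sum by $\zeta_i-\mathbb E\zeta_i$, drawn independently of the residual. This gives a centered triple $(e_i',\xi_i',b_i')$ with the same covariance as before and
$$\zeta_i=\bar\Omega^\top s_i+g_i+\bar a_i+e_i'+\xi_i'+b_i'.$$
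By (F2), $\xi_i'=\Gamma_i^{1/2}\omega_i$ with $\omega_i$ isotropic. Put $a_i=\bar a_i+b_i'$.

For heavy $i$, put $a_i=0$, take $\omega_i$ standard Gaussian, and set $\zeta_i=\bar\Omega^\top s_i+g_i+\Gamma^{1/2}\omega_i$. By (A3), (c) and Cauchy–Schwarz, the heavy indices contribute at most $C(1+\max\bar y^2)/\sqrt\rho$ to the average loss.

Let $\iota$ be uniform in $[n]$. For a large constant $\rho$, parts (2) and (3) of Lemma B.1 give

$$\mathbb E\,\ell(\bar y_\iota,\zeta_\iota)\le\operatorname{avg}_if(\bar y_i,M_i)+C\eta\le\mathcal F(\pi)+C\eta.\tag{10}$$

*Step 3: an admissible vector.* Using (d) and fresh randomness, couple $(s_\iota,y_\iota,g_\iota)$ within $o(1)$ in $L^2$ to a triple $(s,y,g)$ with law $\operatorname{Law}(s,y)\otimes N(0,Q)$. Put $\xi=\Gamma^{1/2}\omega_\iota$. Let $a$ be $a_\iota$ multiplied by a factor $1-o(1)$ that cancels the slack in (b).

Conditioning first on $\iota$ verifies condition 2 of Definition 2. Condition 3 follows from (b) and Jensen's inequality, since setting $a_i=0$ on heavy indices only decreases the two second-moment matrices. By (a), (c) and (F3), the vector $z'=\bar\Omega^\top s+g+\xi+a$ satisfies
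$$\|z'-\zeta_\iota\|_2\le C\theta^{1/4}=C\eta.$$

By (9) and (a), the matrix $P=\bar\Omega^\top\bar\Omega+Q+\Gamma$ is within $C\eta$ of $I$. Multiplying all four terms by $P^{-1/2}$ shows that $z=P^{-1/2}z'$ is admissible. By (F1) and (10),
$$\mathsf R_c\le\mathbb E\,\ell(y,z)\le\mathcal F(\pi)+C\eta.$$
Rescaling $\eta$ proves the theorem. ∎

## Appendix C. Proofs for the lower bound

### C.1 Auxiliary results

**Lemma C.1.** For every small $\eta$, there are an integer $T$, a matrix $\Omega$, and $\Delta_1,\dots,\Delta_T,\Gamma_0\succeq0$ with $\Omega^\top\Omega+\sum_t\Delta_t+\Gamma_0=I$, such that the following holds. Let $h_1,\dots,h_T\sim N(0,I_k)$ and $u\sim\mathrm{Unif}[0,1]$ be independent of each other and of $(s,y)$. There are:

- step functions $r_t(s,y,h_1,\dots,h_{t-1})\in\mathbb R^k$, whose concatenation $r$ satisfies $\delta\,\mathbb Err^\top\preceq(1-\eta)I$;
- a step function $F(s,y,h,u)\in\mathbb R^{k\times k}$ with $\delta\,\mathbb EFF^\top\preceq(1-\eta)I$;
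- a step function $c(s,y,h,u)\in\{1,\dots,K\}$ and isotropic laws $\nu_c$, whose densities $\rho_c$ with respect to $N(0,I_k)$ are Lipschitz and lie between positive constants.

If $\omega$ has conditional law $\nu_c$ given $(s,y,h,u)$, then

$$z^\circ=\Omega^\top s+\sum_{t\le T}\Delta_t^{1/2}(h_t+r_t)+\Gamma_0^{1/2}(I+F)\omega\tag{11}$$

satisfies $\mathbb E\ell(y,z^\circ)\le\mathsf R_c+C\eta$.

*Proof.* Take an admissible $z$ with $\mathbb E\ell(y,z)\le\mathsf R_c+\eta$.

*Step 1: revealing the Gaussian field.* Set $Q_0=0$, $g_0=0$, $a_{-1}=0$ and $\mathcal G_t=\sigma(s,y,h_1,\dots,h_t)$. Recursively define
$$a_t=\mathbb E[\bar a\mid\mathcal G_t],\qquad Q_{t+1}=\delta\,\mathbb Ea_ta_t^\top,\qquad\Delta_{t+1}=Q_{t+1}-Q_t.$$
Since $(a_t)_{t\ge0}$ is a martingale,
$$\Delta_{t+1}=\delta\,\mathbb E(a_t-a_{t-1})(a_t-a_{t-1})^\top\succeq0,\qquad Q_{t+1}\preceq\delta\,\mathbb E\bar a\bar a^\top\preceq Q.$$

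Inductively, $g-g_t\sim N(0,Q-Q_t)$ is independent of $\mathcal G_t$. We can therefore split it as $\Delta_{t+1}^{1/2}h_{t+1}$ plus an independent $N(0,Q-Q_{t+1})$ vector. Draw $h_{t+1}$ from its conditional law given $g-g_t$, using fresh randomness, and set $g_{t+1}=g_t+\Delta_{t+1}^{1/2}h_{t+1}$. The $h_t$ are then conditionally independent of $(\xi,a)$ given $(s,y,g)$. In particular, $a_t=\mathbb E[a\mid\mathcal G_t]$.

Put $r_t=(\Delta_t^{1/2})^\dagger(a_{t-1}-a_{t-2})$, where $\dagger$ denotes the pseudoinverse. Orthogonality of martingale increments gives $\delta\,\mathbb Err^\top\preceq I$. Moreover,
$$\sum_{t\le T}\Delta_t^{1/2}(h_t+r_t)=g_T+a_{T-1}.$$
The martingale is bounded in $L^2$, so we can choose $T$ with $\|a_T-a_{T-1}\|_2\le\eta$. We discard this increment.

What remains of $z$ is the sum of $\xi+g-g_T$ and $a-a_T$. Both are centered given $\mathcal G_T$. The first has conditional covariance $\Gamma_0=\Gamma+Q-Q_T$. The second satisfies
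$$\delta\,\mathbb E(a-a_T)(a-a_T)^\top=\delta\,\mathbb Eaa^\top-Q_{T+1}\preceq\Gamma_0.$$
Their sum is thus $\Gamma_0^{1/2}(\omega_1+\beta)$, where $\omega_1$ is conditionally isotropic, $\beta$ is conditionally centered, and $\delta\,\mathbb E\beta\beta^\top\preceq I$.

*Step 2: linearizing the remainder.* By (F2), $\omega_1+\beta=\Sigma^{1/2}\omega_2$, with $\Sigma$ measurable with respect to $\mathcal G_T$ and $\omega_2$ conditionally isotropic. The matrix $E=\mathbb E[\omega_2\omega_1^\top\mid\mathcal G_T]$ has norm at most one.

In a singular value decomposition of $E$, replace each singular value by a random sign with that mean, generated from $u$. This gives an orthogonal $O$ with $\mathbb E[O\mid\mathcal G_T]=E$. Set $F=\Sigma^{1/2}O-I$ and $\omega=O^\top\omega_2$. Then $\omega$ is isotropic given $(s,y,h,u)$, and $(I+F)\omega=\omega_1+\beta$. Furthermore,
$$\mathbb E[FF^\top\mid\mathcal G_T]=\Sigma+I-\Sigma^{1/2}E-E^\top\Sigma^{1/2}=\mathbb E[\beta\beta^\top\mid\mathcal G_T].$$

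*Step 3: discretizing.* Multiply $r$ and $F$ by $1-\eta$, and approximate them in $L^2$ by step functions of the same arguments. A fine enough approximation gives the two matrix inequalities. By conditional isotropy, it moves (11) by at most $C\eta$ in $L^2$.

Let $\mu$ be the sum of the first two terms in (11). Choose a step function $c$ that determines $F$ and determines $(y,\mu)$ up to $L^2$ error $\eta$. The law $\nu_c$ of $\omega$ given $c$ is isotropic. Redrawing $\omega$ from $\nu_c$ preserves the law of $(c,\omega)$, so by (F1) it changes the expected loss by at most $C\eta$.

Finally, truncate each $\nu_c$ to a large ball, then recenter and whiten it. Replace $\omega$ by $\sqrt{1-\epsilon}\,\omega+\sqrt\epsilon\,\omega'$ with $\omega'$ an independent standard Gaussian, and mix the resulting law with $N(0,I_k)$ at weight $\epsilon$. The new law is isotropic and has a density of the required form. Its 2-Wasserstein distance from $\nu_c$ can be made arbitrarily small. Since $F$ is bounded, (F1) completes the proof. ∎

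### C.2 Proof of Theorem 2

Suppose that $\mathbb P(\mathcal A\ge\mathsf R_c+\eta_0)\ge p_0>0$ for infinitely many $d$. Apply Lemma C.1 with $\eta$ a small enough multiple of $\eta_0$. We construct a test that contradicts (H$_k$).

*The channel.* Let $p_c$ be the probability of class $c$, discarding classes of probability zero. Choose $\alpha>0$ with $\alpha\sum_cp_c\rho_c\le1/2$, and set
$$P(c\mid\omega)=\alpha p_c\rho_c(\omega)\quad(c\ge1),\qquad P(0\mid\omega)=1-\alpha\sum_cp_c\rho_c(\omega).$$
Given $c\ge1$, the law of $\omega$ is $\nu_c$. These laws and the marginal of $\omega$ are isotropic, so the law given $c=0$ is isotropic too. The channel is therefore quiet.

*The test.* Choose a constant $J$ with $\max\|F\|\le\eta\sqrt J$. Let $m=\lfloor\epsilon d\rfloor$ and $N=kT+kJm$, where $\epsilon$ is a small constant. The test receives $\lceil2n/\alpha\rceil=O(m)$ samples and proceeds as follows.

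1. Draw $n$ independent copies of $(s,y,h,u)$, and compute $r_{t,i}$, $F_i$ and $c_i$. Let $B_i$ be the next unused input matrix with label $c_i$. Reject if none is left, which has probability $o(1)$ in both models.
2. Draw standard Gaussian $G_{1,i},\dots,G_{J,i}\in\mathbb R^{k\times m}$ and put
$$H_{j,i}=\frac{B_i}{\sqrt J}+G_{j,i}-\frac1J\sum_{j'}G_{j',i}.$$
3. Form $H,R\in\mathbb R^{n\times N}$, whose $i$-th rows list, respectively,
$$(h_{1,i},\dots,h_{T,i},\ H_{1,i},\ H_{2,i},\ \dots,\ H_{J,i}),$$
$$(r_{1,i},\dots,r_{T,i},\ 0,\ F_iH_{1,i},\ \dots,\ F_iH_{J-1,i}).$$
4. Obtain $(G,U)$ from Lemma A.2, and define $X$ by (5).
5. Accept if $\mathcal A(X,y)\ge\mathsf R_c+\eta_0$ and

$$\|GU-H-R\|\le\eta\sqrt n,\qquad\operatorname{avg}_iH_{J,i}^\top H_{J,i}\preceq2kI_m.\tag{12}$$

In the analysis, we may supply step 1 with an infinite stream of samples. This changes probabilities by $o(1)$.

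*Null model.* The matrix $H$ is standard Gaussian and independent of $\mathcal S=(s_i,y_i,u_i)_i$. Each column of $R$ depends only on $\mathcal S$ and earlier columns of $H$. By Lemma A.2, $(X,y)$ has exactly the law in (A1)–(A2).

The rows of $R$ are i.i.d. and have sub-Gaussian norm bounded independently of $m$. Their second-moment matrix is block diagonal, with blocks $\mathbb Err^\top$, $0$ and copies of $\mathbb EFF^\top\otimes I_m$. It is therefore at most $(1-\eta)I/\delta$.

For $n\ge N$ i.i.d. rows with bounded sub-Gaussian norm, the empirical second-moment matrix is within $O(\sqrt{N/n})$ of its mean in operator norm, with probability $1-e^{-\Omega(N)}$ [Ver12, Remark 5.40]. For small $\epsilon$, we get $\|R\|<\sqrt{d'}$ w.h.p. and $5\sqrt N\le\eta\sqrt n$. The first condition in (12) follows from Lemma A.2, and the second from the same concentration bound. Hence the test accepts with probability at least $p_0-o(1)$ for infinitely many $d$.

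*Planted model.* Let $w$ be the hidden direction. Define $A\in\mathbb R^{N\times k}$ by requiring that $A^\top$ send a row $(h_1,\dots,h_T,H_1,\dots,H_J)$ to
$$\sum_t\Delta_t^{1/2}h_t+\Gamma_0^{1/2}\frac1{\sqrt J}\sum_jH_jw.$$
Then $A^\top A=\sum_t\Delta_t+\Gamma_0$, so $V=W_*\Omega+W_\perp UA$ has orthonormal columns.

Let $z_i^\circ$ be (11) evaluated at the $i$-th copy, with $\omega_i=B_iw$. The pairs $(y_i,z_i^\circ)$ are i.i.d. with the law in Lemma C.1. Since $\sum_jH_{j,i}=\sqrt J\,B_i$,
$$V^\top x_i=z_i^\circ-\frac1{\sqrt J}\Gamma_0^{1/2}F_iH_{J,i}w+A^\top e_i,$$
where $e_i$ is row $i$ of $GU-H-R$. If (12) holds, then $\operatorname{avg}_i|V^\top x_i-z_i^\circ|^2\le C\eta^2$. By (F1) and the law of large numbers, outside an event of probability $o(1)$, (12) implies
$$\mathcal A(X,y)\le\mathrm{OPT}(X,y)\le\mathsf R_c+C\eta<\mathsf R_c+\eta_0.$$
The test therefore accepts with probability $o(1)$.

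Given $m$, choose $d$ uniformly among the boundedly many values with $\lfloor\epsilon d\rfloor=m$. The resulting test has constant advantage for infinitely many $m$, contradicting (H$_k$). ∎

## Appendix D. Proof of Proposition 3

Let $\rho_c(\omega)=P(c\mid\omega)/P(c)$. Let $\lambda_j$ be the squared norm of its degree-$j$ Hermite component, averaged over $c$. Then $\lambda_0=1$, $\lambda_1=\lambda_2=0$ by (2), and $\Lambda=\sum_j\lambda_j<\infty$.

The likelihood ratio is $\mathbb E_w\prod_i\rho_{c_i}(B_iw)$. For unit vectors $w,w'$, the Gaussian vectors $B_iw$ and $B_iw'$ have cross-covariance $tI_k$, where $t=\langle w,w'\rangle$. Thus the projection of the likelihood ratio on degree at most $D$ has squared null norm
$$\sum_{j\le D}\gamma_j\,\mathbb Et^j,\qquad\text{where}\qquad\sum_j\gamma_jt^j=\Big(1+\sum_{j\ge3}\lambda_jt^j\Big)^{n'}.$$
Here $\gamma_0=1$ and $\gamma_1=\gamma_2=0$. A term of degree $j\le D$ uses at most $j/3$ non-constant factors, so
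$$\gamma_j\le\sum_{l\le j/3}\frac{(n'\Lambda)^l}{l!}\le\Big(\frac{3en'\Lambda}j\Big)^{j/3}.$$
Also $0\le\mathbb Et^j\le(j/m)^{j/2}$. The squared norm is therefore at most
$$1+\sum_{j\ge3}\Big(\frac{(3e\Lambda)^2n'^2D}{m^3}\Big)^{j/6}=1+o(1).$$
Cauchy–Schwarz gives the claim. ∎

## Appendix E. Proofs of the corollaries

**Proof of Corollary 4.** Run the certificate of Theorem 1 at each point of a finite $\epsilon$-net of parameters. Take the least output and subtract
$$L\epsilon\big(1+\operatorname{avg}_iy_i^2+k\|X\|^2/n\big).$$
This is a valid lower bound, and the subtracted term is $O(\epsilon)$ w.h.p. Conversely, a certificate for the joint minimum is a certificate for every fixed $\vartheta$. Apply Theorem 2 at a nearly optimal $\vartheta$. ∎

**Proof of Corollary 5.** *(1)* Let $\mathbb E_\pm$ denote expectation given $y=\pm1$, and put $\alpha_\pm^2=\mathbb E_\pm\bar a^2$. Then $\alpha_+^2+\alpha_-^2\le2Q/\delta$, and
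$$\mathbb E\,yz_+=\tfrac14\mathbb E_+|z|+\tfrac14\mathbb E_+z-\tfrac12\mathbb E_-z_+.$$
We have $\mathbb E_+|z|\le1+\sqrt{2/\delta}$ and $\mathbb E_+z\le\alpha_+$. Moreover,
$$\mathbb E_-z_+\ge\mathbb E_-[z\mathbf 1_{g>0}]\ge\sqrt{Q/(2\pi)}-\alpha_-/\sqrt2.$$
By Cauchy–Schwarz,
$$\mathbb E\,yz_+\le\frac{1+\sqrt{2/\delta}}4+\sqrt{\frac Q8}\Big(\sqrt{\frac3\delta}-\frac1{\sqrt\pi}\Big).$$
The last term is nonpositive for $\delta\ge3\pi$.

To approach the bound, take $Q=0$. On $y=1$, let $\xi$ be a uniform sign and $a=\sqrt{2/\delta}\,\xi$. On $y=-1$, let $a=0$, and let $\xi$ be symmetric with unit variance and arbitrarily small $\mathbb E|\xi|$.

*(2)* Multiplication by $y$ preserves admissibility, so we may use the loss $(\kappa-z)_+^2$. Jensen's inequality and the triangle inequality give
$$\|(\kappa-z)_+\|_2\ge\|(\kappa-g-\bar a)_+\|_2\ge\|(\kappa-g)_+\|_2-\sqrt{Q/\delta}.$$
To approach the claimed value, take $a=t(\kappa-g)_+$ with the largest feasible $t\in[0,1]$. Let $\xi$ be an independent centered two-point variable of variance $\Gamma$ whose negative value tends to zero.

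*(3)* Given $y$, the $L^2$ norm of $z$ differs from 1 by at most that of $a$. The triangle inequality gives
$$\|y-|z|\|_2\ge\|y-1\|_2-\delta^{-1/2}.$$
The claimed value is attained by $Q=0$, an independent uniform sign $\xi$, and $a=t(y-1)\xi$ with the largest feasible $t\in[0,1]$. ∎
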